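\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\qed{\hfill \rule{4pt}{7pt}}
\def\pf{\noindent{\it Proof.} }
\def\wt{{\rm wt}}
\def\ep{{\rm ep}}
\def\pk{{\rm pk}}
\def\pdd{{\rm pdd}}
\def\Sym{\mathfrak{S}}

\begin{document}

\begin{center}
{\Large\bf Step Labelings of Permutations and\\[6pt]
the Parabolic Cylinder Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
We give a short proof of a theorem of Fu and Li, which expresses through
parabolic cylinder functions the joint distribution of exterior peaks of
pattern 132, exterior peaks of pattern 231 and proper double descents.
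We border a permutation by small, distinct letters and label its steps, so that
its weight factors at the letter $1$. The two ways of ordering the border
letters give generating functions that differ by a linear polynomial. Up to
scale, this polynomial is the argument of the parabolic cylinder functions.
No grammar and no induction are needed. The same computation proves the
companion theorem of Fu and Li on peaks, double descents and double rises,
and their specializations follow from a three-term recurrence.

\section{Introduction}

In this paper, we show that the two parabolic cylinder formulas of Fu and Li
\cite{FL} both come from cutting a permutation at its least letter.

Let $\Sym_n$ be the set of permutations $\pi=\pi_1\cdots\pi_n$ of
$[n]=\{1,\ldots,n\}$, and put $\pi_0=0$. An index $1\le i\le n-1$ is an
\emph{exterior peak} when $\pi_{i-1}<\pi_i>\pi_{i+1}$, and a \emph{proper double
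descent} when $\pi_{i-1}>\pi_i>\pi_{i+1}$. An exterior peak has \emph{pattern 132}
if $\pi_{i-1}<\pi_{i+1}$, and \emph{pattern 231} otherwise. Write $\ep_1(\pi)$ and
$\ep_2(\pi)$ for the numbers of exterior peaks of these two patterns, and
$\pdd(\pi)$ for the number of proper double descents. In $4631725$, for
instance, the exterior peak $5$ has pattern 132, the exterior peak $2$ has
pattern 231, and $3$ is the only proper double descent. Following \cite{FL}, set
\[
P_n=P_n(x,y,z,w,u,v)=z\sum_{\pi\in\Sym_n}(xv)^{\ep_1(\pi)}(zu)^{\ep_2(\pi)}
y^{\pdd(\pi)}w^{n-2\ep_1(\pi)-2\ep_2(\pi)-\pdd(\pi)}.
\]

Gessel \cite[A008971]{OEIS} counted permutations by exterior peaks, and Elizalde
and Noy \cite{EN} counted them by proper double descents. Fu \cite{Fu} combined
the two statistics, without separating the patterns. Her formula can be written
as follows.

\begin{thm}\emph{\bf(Fu \cite{Fu})}\label{thmFu}
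With $\rho=\sqrt{(y+w)^2-4xz}$,
\[
\sum_{n=0}^\infty P_n(x,y,z,w,x,z)\frac{t^n}{n!}
=\frac{z\rho\, e^{(w-y)t/2}}{\rho\cosh(\rho t/2)-(y+w)\sinh(\rho t/2)}.
\]
\end{thm}

Separating the patterns brings in the parabolic cylinder function, which is the
entire function
\[
D_\nu(\xi)=2^{\frac\nu2}\sqrt\pi\,e^{-\frac{\xi^2}4}\left(
\frac{{}_1F_1\big(-\frac\nu2;\frac12;\frac{\xi^2}2\big)}{\Gamma\big(\frac{1-\nu}2\big)}
-\frac{\sqrt2\,\xi\;{}_1F_1\big(\frac{1-\nu}2;\frac32;\frac{\xi^2}2\big)}{\Gamma\big(-\frac\nu2\big)}\right).
\]
Here ${}_1F_1(\alpha;\beta;\xi)=\sum_{m\ge0}\frac{(\alpha)_m}{(\beta)_m}\frac{\xi^m}{m!}$
and $(\alpha)_m=\alpha(\alpha+1)\cdots(\alpha+m-1)$. The next statement is the
main theorem of \cite{FL}. It is an identity of power series in $t$. The six
variables are arbitrary complex numbers with $xv\ne zu$, so that the right side
is defined, and the square roots may be chosen freely.

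\begin{thm}\emph{\bf(Fu-Li \cite[Theorem 1.5]{FL})}\label{thmP}
Put $\delta=\sqrt{xv-zu}$, $\hat\delta=\sqrt{zu-xv}$ and
\begin{align*}
p&=D_{\frac{zu-yw}{\delta^2}}\Big(\frac{w-y}{\delta}\Big),&
q&=D_{\frac{xv-yw}{\hat\delta^2}}\Big(\frac{y-w}{\hat\delta}\Big),\\
r&=D_{\frac{xv-yw}{\delta^2}}\Big(\frac{w-y}{\delta}\Big),&
s&=D_{\frac{zu-yw}{\hat\delta^2}}\Big(\frac{y-w}{\hat\delta}\Big).
\end{align*}
Then
\begin{equation}\label{main}
\sum_{n=0}^\infty P_n\frac{t^n}{n!}=
\frac{z\big(pq(w-y)+\hat\delta ps-\delta qr\big)\,e^{\frac{w-y}2t+\frac{\delta^2}4t^2}}
{(\hat\delta s-qy)D_{\frac{zu-yw}{\delta^2}}\big(\delta t+\frac{w-y}{\delta}\big)
+(pw-\delta r)D_{\frac{xv-yw}{\hat\delta^2}}\big(\hat\delta t+\frac{y-w}{\hat\delta}\big)}.
\end{equation}
\end{thm}

A companion result refines a formula of Carlitz and Scoville \cite{CS}. Now put
$\pi_0=\pi_{n+1}=0$. An index $1\le i\le n$ is a \emph{peak}, a \emph{double
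descent} or a \emph{double rise} according as $\pi_{i-1}<\pi_i>\pi_{i+1}$,
$\pi_{i-1}>\pi_i>\pi_{i+1}$ or $\pi_{i-1}<\pi_i<\pi_{i+1}$. Let $\pk_1$ count the
peaks with $\pi_{i-1}\le\pi_{i+1}$ and $\pk_2$ the other peaks, and let ${\rm dd}$
and ${\rm dr}$ count double descents and double rises. Set $Q_0=w$ and
\[
Q_n=\sum_{\pi\in\Sym_n}(xv)^{\pk_1(\pi)}(zu)^{\pk_2(\pi)}y^{{\rm dd}(\pi)}w^{{\rm dr}(\pi)}
\qquad(n\ge1).
\]

\begin{thm}\emph{\bf(Fu-Li \cite[Theorem 1.9]{FL})}\label{thmQ}
If $F(t)$ is the denominator in \eqref{main}, then
\begin{align*}
\sum_{n=0}^\infty Q_n\frac{t^n}{n!}=\frac1{F(t)}\Big[
&(\delta^2t+w-y)(pw-\delta r)D_{\frac{xv-yw}{\hat\delta^2}}\big(\hat\delta t+\tfrac{y-w}{\hat\delta}\big)\\
&+\delta(\hat\delta s-qy)D_{\frac{xv-yw}{\delta^2}}\big(\delta t+\tfrac{w-y}{\delta}\big)
+\hat\delta(pw-\delta r)D_{\frac{zu-yw}{\hat\delta^2}}\big(\hat\delta t+\tfrac{y-w}{\hat\delta}\big)\Big].
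\end{align*}
\end{thm}

The only earlier proof of Theorem \ref{thmP} known to us is the original one.
It uses a context-free grammar in six variables; see \cite{Chen} for a survey of
that method. An induction with six insertion cases identifies $P_n$ as a formal
derivative. The series attached to $x^{-1/2}z^{-1/2}$ is then shown to satisfy a
differential equation of order four, which is reduced to order two, and the
series attached to $x^{-1}z$ is found by another induction. Theorem \ref{thmQ}
takes a second labeling. We replace all these steps by one factorization of
weights, with a single exceptional permutation, followed by two
differentiations. We quote only three classical properties of $D_\nu$, each of
which is also used in \cite{FL}.

Our tools are known ones. Cutting at the least letter is the classical
construction of increasing binary trees \cite[\S1.5]{Stanley}. Elizalde and Noy
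\cite{EN} and Kitaev \cite{Kitaev} used it to obtain differential equations for
single consecutive patterns, and passing to a reciprocal to get a linear equation
also appears in \cite{EN}. Closest to our Section \ref{seclab} is the work of Li
and Lin \cite[Theorem 3.2]{LL}, who use these trees to refine the peak statistic
and obtain a Riccati equation. Our equation \eqref{Qprime} is of the same kind,
and we do not claim it as new. Our labels are those of \cite{FL}, moved from
letters to steps as in the Eulerian labeling of Chen and Fu \cite{CF}.
What we add is the direct route from the cut to Theorems \ref{thmP} and
\ref{thmQ}: distinct border letters make the weights factor, and exchanging them
produces the argument of $D_\nu$.

For special values it is easier to use the following form of the result, which
remains valid when $xv=zu$.

\begin{thm}\label{thmK}
Define $c_0=1$, $c_1=-y$ and, for $n\ge0$,
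\[
c_{n+2}=(w-y)c_{n+1}+\big(n(xv-zu)+yw-zu\big)c_n.
\]
Then, for all values of the variables,
\[
\sum_{n=0}^\infty P_n\frac{t^n}{n!}
=z\,e^{(w-y)t+(xv-zu)t^2/2}\Big/\sum_{n=0}^\infty c_n\frac{t^n}{n!}.
\]
\end{thm}

Section \ref{seclab} contains the labeling and the cut. Section \ref{secpcf}
completes the proofs of Theorems \ref{thmP} and \ref{thmQ}. Section \ref{secspe},
on which these proofs do not depend, treats Theorems \ref{thmFu} and \ref{thmK}
and three specializations from \cite{FL}.

\section{Step labelings}\label{seclab}

In this section, we write $P_n$ and $Q_n$ in terms of one weight on words and
derive three relations between generating functions. From now on,
\[
a=xv,\qquad b=zu,\qquad \ell=\ell(t)=w-y+(a-b)t.
\]

Let $\omega=\omega_0\omega_1\cdots\omega_m$ be a word of distinct real numbers.
Its \emph{steps} are the $m$ pairs of adjacent letters. A letter $\omega_i$ with
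$0<i<m$ is a \emph{peak} of $\omega$ if it exceeds both neighbors. The two steps
at a peak $\omega_i$ share one label, which is $a$ if $\omega_{i-1}<\omega_{i+1}$
and $b$ otherwise. Any other step is labeled $w$ if it goes up and $y$ if it goes
down. Let $\wt(\omega)$ be the product of the labels. It depends only on the
relative order of the letters. Cutting at a letter other than a peak changes no
label, so
\begin{equation}\label{cut}
\wt(\omega)=\wt(\omega_0\cdots\omega_i)\,\wt(\omega_i\cdots\omega_m)
\qquad\text{if $\omega_i$ is not a peak.}
\end{equation}

\begin{example}
The word $04631725$ is made of the pieces $04$, $463$, $31$, $172$, $25$, with
labels $w,b,y,a,w$. Cutting at the letter $1$ gives $\wt(04631)=wby$ and
$\wt(1725)=aw$.
\end{example}

We border a permutation by the letters $0$ and $\frac12$ in three ways. Summing
over all permutations $\pi$ of all lengths $n\ge0$, define
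\[
P=\sum_\pi\wt(0\,\pi)\frac{t^n}{n!},\qquad
Q=\sum_\pi\wt(0\,\pi\,\tfrac12)\frac{t^n}{n!},\qquad
R=\sum_\pi\wt(\tfrac12\,\pi\,0)\frac{t^n}{n!}.
\]
The word $0\,\pi$ has $n$ steps. Its peaks are at the exterior peaks of $\pi$,
and its steps labeled $y$ are those leaving a proper double descent. For $n\ge1$,
the word $0\,\pi\,\frac12$ has $\pk_1(\pi)$ labels $a$ and $\pk_2(\pi)$ labels
$b$. Its steps labeled $y$ are those leaving a double descent, and its steps
labeled $w$ are those entering a double rise. For $n=0$ its weight is $w=Q_0$.
Hence
\begin{equation}\label{ident}
\sum_{n=0}^\infty P_n\frac{t^n}{n!}=zP,\qquad \sum_{n=0}^\infty Q_n\frac{t^n}{n!}=Q.
\end{equation}

\begin{thm}\label{thmsys}
As formal power series in $t$,
\begin{align}
Q-R&=\ell,\label{diff}\\
P'&=QP,\label{Pprime}\\
Q'&=QR+a-yw.\label{Qprime}
\end{align}
\end{thm}

\pf The labels compare only letters at distance at most two. So
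$0\,\pi\,\frac12$ and $\frac12\,\pi\,0$ have the same weight when $n\ge2$. Their
weights are $w$ and $y$ when $n=0$, and $a$ and $b$ when $n=1$. This is
\eqref{diff}.

Write a nonempty permutation as $\sigma1\tau$. The letter $1$ is a peak of a
bordered word only if both its neighbors are border letters. Therefore
\eqref{cut} gives
\[
\wt(0\,\sigma1\tau)=\wt(0\,\sigma1)\,\wt(1\tau),\qquad
\wt(0\,\sigma1\tau\,\tfrac12)=\wt(0\,\sigma1)\,\wt(1\tau\,\tfrac12),
\]
except that the word $0\,1\,\frac12$ has weight $a$ instead of $wy$. Up to
relative order, $0\,\sigma1$, $1\tau$ and $1\tau\,\frac12$ are words counted by
$Q$, $P$ and $R$, respectively. A permutation $\sigma1\tau\in\Sym_{n+1}$ with
$k$ letters in $\sigma$ amounts to one of the $\binom nk$ choices of these
letters, together with arbitrary relative orders of $\sigma$ and $\tau$. Summing
against $t^n/n!$ gives \eqref{Pprime} and \eqref{Qprime}.
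\qed

\section{Passage to the parabolic cylinder functions}\label{secpcf}

In this section, we solve the equations of Theorem \ref{thmsys}. We use the
following facts, valid for every complex $\nu$; see
\cite[\S12.2 and \S12.8]{DLMF}, where $D_\nu(\xi)$ is written
$U(-\nu-\frac12,\xi)$:
\begin{gather}
D_\nu''(\xi)=\big(\tfrac14\xi^2-\nu-\tfrac12\big)D_\nu(\xi),\label{weber}\\
D_\nu'(\xi)=\tfrac12\xi D_\nu(\xi)-D_{\nu+1}(\xi),\label{ladder}\\
\text{$D_\nu(\xi)$ and $D_{-\nu-1}(\pm i\xi)$ are linearly independent, for either sign.}\label{indep}
\end{gather}

\noindent{\it Proof of Theorems \ref{thmP} and \ref{thmQ}.}
Put $E=e^{(w-y)t/2+(a-b)t^2/4}$ and $f=E/P$. Since $E'=\frac\ell2E$, equation
\eqref{Pprime} gives
\begin{equation}\label{fprime}
f'=\big(\tfrac\ell2-Q\big)f.
\end{equation}
By \eqref{diff} and \eqref{Qprime}, $Q'=Q^2-\ell Q+a-yw$. Thus $Q$ cancels when
we differentiate again:
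\begin{equation}\label{ode}
f''=\Big(\big(\tfrac\ell2-Q\big)^2+\frac{a-b}2-Q'\Big)f
=\Big(\frac{\ell^2}4+yw-\frac{a+b}2\Big)f.
\end{equation}
This is the equation that Fu and Li reach in \cite[Theorem 3.2]{FL}. As there,
it remains to fit the initial values.

Let $\nu=(b-yw)/\delta^2$ and $\hat\nu=(a-yw)/\hat\delta^2$. The denominator in
\eqref{main} is
\[
F=(\hat\delta s-qy)\,g+(pw-\delta r)\,\hat g,\qquad\text{where}\quad
g=D_\nu(\ell/\delta),\quad \hat g=D_{\hat\nu}(-\ell/\hat\delta).
\]
By \eqref{weber}, $g$ solves \eqref{ode}, because
$\delta^2(\nu+\frac12)=\frac{a+b}2-yw$. So does $\hat g$, because the exchange
$(a,w,\delta)\leftrightarrow(b,y,\hat\delta)$ negates $\ell$, fixes the equation
and turns $g$ into $\hat g$. By \eqref{ladder},
\begin{equation}\label{gprime}
g'=\tfrac\ell2\,g-\delta D_{\nu+1}(\ell/\delta),\qquad
\hat g'=-\tfrac\ell2\,\hat g-\hat\delta D_{\hat\nu+1}(-\ell/\hat\delta).
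\end{equation}
Here $\nu+1=(a-yw)/\delta^2$ and $\hat\nu+1=(b-yw)/\hat\delta^2$, so $p,q,r,s$ are
the values at $t=0$ of $g$, $\hat g$, $D_{\nu+1}(\ell/\delta)$ and
$D_{\hat\nu+1}(-\ell/\hat\delta)$.

Write $\lambda(h)=h'(0)+\frac{w+y}2h(0)$. As $Q(0)=w$, equations \eqref{fprime}
and \eqref{gprime} give
\[
\lambda(f)=0,\qquad \lambda(g)=pw-\delta r,\qquad \lambda(\hat g)=qy-\hat\delta s.
\]
Hence $F=\lambda(g)\hat g-\lambda(\hat g)g$, and so $\lambda(F)=0$. Since
$f(0)=1$, the power series $F$ and $F(0)f$ solve \eqref{ode} and have the same
first two coefficients. Therefore $F=F(0)f$. Moreover,
\[
F(0)=pq(w-y)+\hat\delta ps-\delta qr=g'(0)\hat g(0)-g(0)\hat g'(0).
\]
This Wronskian is nonzero: we have $\hat\nu=-\nu-1$ and
$-\ell/\hat\delta=\pm i\ell/\delta$, so the solutions $g$ and $\hat g$ are
independent by \eqref{indep}. Thus $zP=zE/f=zF(0)E/F$, which by \eqref{ident} is
Theorem \ref{thmP}.

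Finally, \eqref{fprime} now reads $Q=(\frac\ell2F-F')/F$, and by \eqref{gprime},
\[
\tfrac\ell2F-F'=\ell(pw-\delta r)\hat g+\delta(\hat\delta s-qy)D_{\nu+1}(\ell/\delta)
+\hat\delta(pw-\delta r)D_{\hat\nu+1}(-\ell/\hat\delta).
\]
This is Theorem \ref{thmQ}.
\qed

\section{Specializations}\label{secspe}

In this section, we specialize the differential equations, which avoids
evaluating $D_\nu$. Theorem \ref{thmsys} and equations \eqref{fprime} and
\eqref{ode} hold for all values of $a,b,y,w$, including $a=b$.

\medskip
\noindent{\it Proof of Theorem \ref{thmFu}.}
For $a=b=xz$, equation \eqref{ode} is $f''=\frac14\rho^2f$, with $f(0)=1$ and
$f'(0)=-\frac{y+w}2$. So $f=\cosh(\rho t/2)-(y+w)\rho^{-1}\sinh(\rho t/2)$, and
$zP=zE/f$ is the stated formula.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{thmK}.}
Let $K=E^2/P$. Theorem \ref{thmsys} gives $K'=-RK$ and $R'=R^2+\ell R+b-yw$.
Hence
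\begin{equation}\label{Kode}
K''=(R^2-R')K=\ell K'+(yw-b)K,\qquad K(0)=1,\quad K'(0)=-y.
\end{equation}
Comparing coefficients shows that $K=\sum_nc_nt^n/n!$.
\qed

\medskip
Let $L_n(y)$ enumerate $\Sym_n$ by the total number of consecutive patterns 231
and 321. This number is $\ep_2+\pdd$, since an exterior peak at index $1$ always
has pattern 132. The following is \cite[Theorem 1.6]{FL}, with the variable of
integration shifted by $1$.

\begin{cor}
\[
\sum_{n=0}^\infty L_n(y)\frac{t^n}{n!}
=\frac{e^{(1-y)t(t+2)/2}}{1-y\int_0^te^{(1-y)\xi(\xi+2)/2}\,d\xi}.
\]
\end{cor}

\pf Take $a=w=1$ and $b=y$. Then \eqref{Kode} becomes $K''=\ell K'$, so
$K'=-yE^2$. Integrate and use $P=E^2/K$.
\qed

\medskip
Let $T_n(a,b)$ be the sum of $a^{\ep_1(\pi)}b^{\ep_2(\pi)}$ over $\Sym_n$, and let
$T_n^A(a,b)$ be the same sum over the alternating permutations
$\pi_1>\pi_2<\pi_3>\cdots$. The next formulas are
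\cite[Theorems 1.7 and 1.10]{FL}.

\begin{cor}
For $a\ne b$ and $\zeta=\frac{a-b}2t^2$,
\begin{align*}
\sum_{n=0}^\infty T_n(a,b)\frac{t^n}{n!}
&=\frac{e^\zeta}{{}_1F_1\big(\frac{1-b}{2(a-b)};\frac12;\zeta\big)
-t\,{}_1F_1\big(\frac12+\frac{1-b}{2(a-b)};\frac32;\zeta\big)},\\[6pt]
\sum_{n=0}^\infty T^A_n(a,b)\frac{t^n}{n!}
&=\frac{e^\zeta\Big(1+t\,{}_1F_1\big(\frac a{2(a-b)};\frac32;-\zeta\big)\Big)}
{{}_1F_1\big(-\frac b{2(a-b)};\frac12;\zeta\big)}.
\end{align*}
\end{cor}

\pf Treat $a$ and $b$ as indeterminates. Take $w=y$ and put
$\mu=\frac{y^2-b}{2(a-b)}$. The recurrence of Theorem \ref{thmK} becomes
$c_{n+2}=2(a-b)(\mu+\frac n2)c_n$. Since $(2m)!=4^mm!(\frac12)_m$ and
$(2m+1)!=4^mm!(\frac32)_m$, we get
\[
K={}_1F_1\big(\mu;\tfrac12;\zeta\big)-yt\,{}_1F_1\big(\mu+\tfrac12;\tfrac32;\zeta\big).
\]
For $y=1$, the identity $P=e^\zeta/K$ is the first formula.

For $y=0$, a word has nonzero weight exactly when each of its steps lies at a
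peak. For $0\,\pi$, this means that $\pi$ is alternating of even length. For
$\frac12\,\pi\,0$, it means that $\pi$ is alternating of odd length, and the
labels are then those of the exterior peaks together with one $b$ at $\pi_n$.
So the second series is $P+R/b=(e^\zeta-K'/b)/K$. Termwise differentiation and
Kummer's identity
${}_1F_1(\alpha;\beta;\zeta)=e^\zeta\,{}_1F_1(\beta-\alpha;\beta;-\zeta)$
\cite[\S13.2]{DLMF} give
\[
-K'/b=t\,{}_1F_1\big(\mu+1;\tfrac32;\zeta\big)
=te^\zeta\,{}_1F_1\big(\tfrac a{2(a-b)};\tfrac32;-\zeta\big),
\]
and the second formula follows.
\qed

\end{document}
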